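\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Noisy Descent on the Unsquared MMD: Last-Iterate Privacy\\ for Any Number of Rounds, and Rates beyond Monte Carlo\\ on Kernel Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated t-SNE and UMAP summarize distributed data by synthetic landmarks, which are trained by noisy gradient descent on the squared maximum mean discrepancy (MMD). The objective is nonconvex, the existing analysis does not show that the landmarks approach the data, and its privacy cost grows with the number of rounds. We obtain global convergence and bounded privacy cost by descending a smoothed \emph{unsquared} MMD with weight decay. The kernel may be any kernel whose feature map is bounded together with its first two derivatives. For every dataset, the Gibbs law of the $m$ landmarks satisfies a log-Sobolev inequality whose constant is independent of $m$ and of the dimension. If the $n\ge m$ data points are sampled from a kernel exponential family of bounded radius with Gaussian base measure, polynomially many rounds give expected MMD $o(m^{-1/2})$, and $O(m^{-1}\log^{d+1}m)$ for the Gaussian kernel in fixed dimension $d$. If only the last iterate is released, one noise level gives worst-case differential privacy for every number of rounds. In the Gaussian case, the resulting private error is $\widetilde O(1/(n\varepsilon))$, which is optimal in $n$ up to logarithms. The constants depend on the radius $R$ as $e^{O(R\log R)}$.
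\end{abstract}

\section{Introduction}

Many methods of visualization and clustering start from the similarities between all pairs of data points. When the points belong to different institutions, most of these pairs cannot be formed. \citet{qiao} addressed this problem by federated distribution learning (FedDL). A server trains synthetic landmarks to minimize their squared MMD from the clients' data, and perturbs the gradients with Gaussian noise to protect privacy. The landmarks then support t-SNE, UMAP and spectral clustering through the Nystr\"om method.

The approach rests on two expectations: that noisy descent finds landmarks representing the data, and that training them to convergence does not exhaust the privacy budget. Neither follows from the existing analysis. Its convergence theorem controls the increments of the iterates but not the MMD. Its privacy theorem requires a noise variance proportional to the number of rounds. General theory does not fill these gaps, because the objective is nonconvex. In particular, the known guarantees for Langevin dynamics on the squared MMD deteriorate exponentially as the temperature is lowered, and high accuracy requires a low temperature.

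We show that both expectations can be met after taking a smoothed square root of the loss. The force on each landmark then stays bounded, while the curvature near a good configuration is as large as at a very low temperature. This large curvature is positive, and our main task is to prove that it harms neither mixing nor privacy. Our results hold for bounded kernels with a smooth feature map (Assumption~\ref{asm}), and their constants depend on the force bound $R$.
\begin{itemize}
\item For every dataset, the Gibbs law of the $m$ landmarks satisfies a log-Sobolev inequality with a constant independent of $m$ and of the dimension $d$. The curvature of the objective may be proportional to $m$ (Theorem~\ref{thm:lsi}).
\item For $n\ge m$ samples from a kernel exponential family of radius $R/2$, the discrete algorithm beats the Monte Carlo rate $m^{-1/2}$ after $O(dm^3\log m)$ rounds from a random start. For the Gaussian kernel in fixed dimension, the rate is $1/m$ up to logarithms. A weaker bound holds for arbitrary data (Theorem~\ref{thm:conv}, Corollary~\ref{cor:rates}).
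\item When intermediate iterates are hidden, the privacy cost is bounded uniformly in the number of rounds, for all datasets. It is within a logarithmic factor of the cost of one Gaussian mechanism (Theorems~\ref{thm:round} and~\ref{thm:dp}). For the Gaussian kernel and the data model above, the private error is optimal in $n$ up to logarithms (Corollary~\ref{cor:opt}).
\end{itemize}

\section{Related work}

\paragraph{MMD minimization}
\citet{arbel} studied the MMD gradient flow and proved convergence of a noisy version under a condition that must hold along its trajectory. \citet{chen} studied cubature at stationary points of the MMD. Kernel thinning \citep{dwivedi} attains rates near $1/m$ for smooth kernels by selecting a subset of the raw data. \citet{rouault} analyzed Gibbs measures of kernel energies. Their bounds have the rate $m^{-1/2}$, and they point to faster rates and to mixing times as open problems.

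\paragraph{Mean-field Langevin dynamics}
\citet{nitanda} and \citet{chizat} proved convergence in the limit of infinitely many particles. \citet{wang} and \citet{chewi} obtained log-Sobolev inequalities uniform in the particle number for a fixed smooth convex energy. The work of Wang is closest to ours. Following \citet{ledoux} and \citet{guillin}, it derives a Poincar\'e inequality by splitting Bochner's formula into diagonal and off-diagonal blocks. Lemma~\ref{lem:bochner} is that computation with more terms retained. However, the log-Sobolev bound of Wang depends on $d$ and on the curvature, and requires curvature $O(m^{1/3})$. A rate near $1/m$ in Theorem~\ref{thm:conv} needs curvature nearly proportional to $m$. Our passage from covariance bounds to entropy follows the ideas of \citet{bb} and \citet{ce}, and Gaussian tilts are also used by \citet{chewi}.

\paragraph{Privacy of the last iterate}
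Privacy amplification by iteration is due to \citet{feldman}. \citet{at} showed that the privacy loss converges for smooth convex problems on bounded domains, and \citet{gopi} obtained Gaussian privacy for strongly log-concave Gibbs measures. For nonconvex losses, \citet{chien} give bounds involving the diameter of the domain, while \citet{annamalai} constructs losses for which hiding the iterates gives no gain. Our coupling is a shifted interpolation \citep{bok}. Recursions of the form \eqref{eq:modulus} were analyzed by \citet{bravo}.

\paragraph{Discussion}
We are not aware of an earlier polynomial-time guarantee of MMD $o(m^{-1/2})$ for gradient descent on equally weighted particles with an infinite-dimensional kernel. Taking the root of a loss to make it adapt to its residual is familiar from the square-root lasso \citep{belloni}. Private synthetic data can also be obtained by perturbing a kernel mean or a set of moments once \citep{balog,harder,ding}, and those methods need not hide their iterates. Our subject is gradient perturbation, the mechanism used in FedDL.

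\section{Federated Distribution Learning with the Root Loss}

\subsection{Framework}
The data $X=(x_1,\dots,x_n)$ lie in $\R^d$ and are divided arbitrarily into parts $X_1,\dots,X_P$ held by $P$ clients. The landmarks are $Y=(y_1,\dots,y_m)\in\R^{md}$. We write $|\cdot|$ for Euclidean norms and $\pi=\mathcal N(0,I_d)$. The following assumption is in force throughout.

\begin{asm}\label{asm}
The kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a $C^2$ map from $\R^d$ to a separable Hilbert space $\cH$. Everywhere, $\|\phi\|\le1$, $\|D\phi\|_{\rm op}\le L_1$ and $\|D^2\phi\|_{\rm op}\le L_2$.
\end{asm}

The Gaussian kernel $e^{-\gamma|x-y|^2}$ has $L_1^2=2\gamma$ and $L_2^2=12\gamma^2$ in every dimension. Mat\'ern kernels of smoothness greater than $2$ also qualify. Put
\[
\mu_X=\frac1n\sum_{a=1}^n\phi(x_a),\qquad \Phi(Y)=\sum_{i=1}^m\phi(y_i),\qquad
\MMD(X,Y)=\Big\|\mu_X-\frac{\Phi(Y)}m\Big\|.
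\]
Thus $\MMD$ denotes the unsquared distance. For a probability measure $q$, we set $\MMD(X,q)=\|\mu_X-\E_q\phi\|$.

Given a force bound $R\ge1$ and a curvature parameter $\lambda>0$, define
\begin{equation}\label{eq:loss}
\ell(v)=R\sqrt{\|v\|^2+R^2/\lambda^2},\qquad U_\theta(Y)=\ell(\Phi(Y)-\theta)+\tfrac12|Y|^2 .
\end{equation}
The algorithm uses $\theta=m\mu_X$, so the first term of $U_\theta$ is a smoothed version of $mR\cdot\MMD(X,Y)$. We have $R\|v\|\le\ell(v)\le R\|v\|+R^2/\lambda$, and differentiation gives
\begin{equation}\label{eq:props}
\|\nabla\ell\|\le R,\qquad 0\preceq\nabla^2\ell\preceq\lambda I .
\end{equation}
We will use the constants
\[
L=RL_2,\qquad M=1+L+\lambda mL_1^2,\qquad C=2(1+L)^{30R}.
\]
The Hessian of $U_\theta$ is the sum of $I$, the positive semidefinite matrix $D\Phi^*\nabla^2\ell\,D\Phi$, and a block diagonal matrix with blocks $\langle\nabla\ell,D^2\phi(y_i)\rangle$. Hence
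\begin{equation}\label{eq:hess}
(1-L)I\preceq\nabla^2U_\theta\preceq MI .
\end{equation}
We do not assume that $L$ is small, so $U_\theta$ need not be convex.

\subsection{Optimization}
Algorithm~\ref{alg} is the iteration $Y^s=Y^{s-1}-\eta\nabla U_\theta(Y^{s-1})+\sqrt{2\eta}\,E^s$. It is gradient-perturbed FedDL with one local step, the plug-in estimate of the MMD, weight decay, and a scalar normalization of the gradient. The normalization needs the number $\|\mu_X\|^2$, which involves all clients. We assume that it is computed once by a secure computation. For a finite-dimensional feature map, one secure sum suffices. The iterates do not depend on how the data are divided, so all results cover heterogeneous clients.

\begin{algorithm}[h]
\caption{Root-MMD Federated Distribution Learning}\label{alg}
\begin{algorithmic}[1]
\Require Distributed data $X_1,\dots,X_P$, the number $\|\mu_X\|^2$, and $m,R,\lambda,\eta,S$.
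\State The server draws $Y^0\sim\pi^{\otimes m}$.
\For{round $s=1$ to $S$}
\State \textbf{Client $p$:} return the value and gradient at $Y^{s-1}$ of $a_p(Y)=\sum_{x\in X_p}\sum_ik(x,y_i)$.
\State \textbf{Server:} form the value $F$ and gradient $\nabla F$ at $Y^{s-1}$ of
\[
\MMD^2(X,Y)=\|\mu_X\|^2-\frac2{nm}\sum_pa_p(Y)+\frac1{m^2}\sum_{i,j}k(y_i,y_j).
\]
\State Draw $E^s\sim\mathcal N(0,I_{md})$ and set
\[
Y^s=(1-\eta)Y^{s-1}-\frac{\eta mR\,\nabla F}{2\sqrt{F+R^2/(\lambda m)^2}}+\sqrt{2\eta}\,E^s .
\]
\EndFor
\Ensure $Y^S$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
The Gibbs law associated with $U_\theta$ is
\[
\Gamma_\theta(dY)=Z(\theta)^{-1}e^{-\ell(\Phi(Y)-\theta)}\,\pi^{\otimes m}(dY),
\]
where $Z(\theta)$ is the normalizing constant. The condition on $\lambda$ is
\begin{equation}\label{eq:cond}
\lambda L_1^2\le\tfrac12e^{-2R}.
\end{equation}
It involves neither $m$, $d$ nor the data, so it allows $M$ to grow linearly in $m$.

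\begin{thm}[Log-Sobolev inequality and concavity]\label{thm:lsi}
Let $\ell$ be any $C^2$ function satisfying \eqref{eq:props}, and assume \eqref{eq:cond}. Then, for all $m$ and $d$:
\begin{enumerate}
\item[(a)] For every $\theta\in\cH$ and every smooth $f>0$,
\[
\Ent_{\Gamma_\theta}f\le\frac C2\,\E_{\Gamma_\theta}\frac{|\nabla f|^2}{f},\qquad\text{where }\Ent f=\E f\ln f-\E f\ln\E f .
\]
\item[(b)] The function $\ln Z$ is concave on $\cH$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lsi}. Part (a) controls the running time, and part (b) yields both accuracy and privacy. From now on, $\ell$ is given by \eqref{eq:loss}. For $g\in\cH$ and $r\ge1$, define
\[
q_g(dy)\propto e^{\langle g,\phi(y)\rangle}\pi(dy),\qquad
\tau_r=\min_{\operatorname{rank}\Pi\le r}\E_\pi\|(I-\Pi)\phi\|^2 ,
\]
where $\Pi$ ranges over orthogonal projections. The measures $q_g$ form the kernel exponential family with base measure $\pi$. The number $\tau_r$ is the sum of the eigenvalues of $\E_\pi[\phi\otimes\phi]$ after the $r$ largest, so $\tau_r\to0$.

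\begin{thm}[Global convergence]\label{thm:conv}
Assume \eqref{eq:cond}. For $0<\zeta\le1$, set
\begin{equation}\label{eq:step}
\eta=\frac{\zeta^2}{8CmdM^2},\qquad S_0=\Big\lceil\frac C\eta\ln\frac{2Rm}{\zeta^2}\Big\rceil .
\end{equation}
For every dataset and every $S\ge S_0$, we have $\KL(\operatorname{Law}(Y^S)\,\|\,\Gamma_{m\mu_X})\le2\zeta^2$. Moreover:
\begin{enumerate}
\item[(a)] For every probability measure $q$ on $\R^d$,
\[
\E\MMD(X,Y^S)\le\MMD(X,q)+\frac{\KL(q\|\pi)}R+\frac1{\sqrt m}+\frac{R/\lambda+2}m .
\]
\item[(b)] For every $g$ with $\|g\|\le R/2$, we have $\E\MMD(X,Y^S)\le3\MMD(X,q_g)+\mathcal E_m$, where
\[
\mathcal E_m=\inf_{r\ge1}\bigg\{\frac{2r\ln(1+2m)+2R/\lambda+10}m+6\sqrt{\frac{e^R\tau_r}m}\bigg\}.
\]
\item[(c)] If the pooled data are $n\ge m$ independent samples from $q_g$ with $\|g\|\le R/2$, then $\E\MMD(X,Y^S)\le\mathcal E_m$. Here the expectation includes the data.
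\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:conv}. For $\zeta=1$ and fixed $R$ and $L_2$, we have $S_0=O(dm^3\log m)$. Part (c) compares the landmarks with the empirical data, and it has no sampling term of order $n^{-1/2}$.

\begin{cor}[Rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:conv}(c), fix the kernel, $d$, $R$ and $\lambda$. Then $\E\MMD(X,Y^S)$ is
\begin{enumerate}
\item[(a)] $o(m^{-1/2})$ for every kernel satisfying Assumption~\ref{asm};
\item[(b)] $O\big(m^{-1+d/(2j+2d)}\log^{1+d/2}m\big)$ if $\phi$ has bounded continuous derivatives up to order $j\ge2$;
\item[(c)] $O\big(m^{-1}\log^{d+1}m\big)$ for the Gaussian kernel.
\end{enumerate}
\end{cor}

Part (b) covers Mat\'ern kernels of smoothness $\nu>j$. For them, the data assumption says that the log-density relative to $\pi$ lies, up to a constant, in a ball of the Sobolev space of order $\nu+d/2$.

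The base measure need not be Gaussian in the data space. If $T$ is a public $C^2$ generator with bounded first and second derivatives, one can train latent landmarks with the feature map $\phi\circ T$. The proofs apply unchanged, since they use the data only through their features. For fixed $R$, the constant $C$ and the required $1/\lambda$ are polynomial in the derivative bounds of $T$.

\section{Application to Similarity Estimation}
To approximate a positive semidefinite similarity $\kappa$, run Algorithm~\ref{alg} with $k=\kappa^2$, assumed to satisfy Assumption~\ref{asm}. For a Gaussian similarity, this amounts to doubling $\gamma$. Write $K_{X,Y}$ for the matrices of $\kappa$. Then
\begin{equation}\label{eq:nys}
\frac1n\big\|K_{X,X}-K_{X,Y}K_{Y,Y}^\dagger K_{Y,X}\big\|_F\le\MMD(X,Y).
\end{equation}
This use of the squared kernel goes back to \citet{gauthier}, and we recall the argument. Let $\chi$ be a feature map of $\kappa$, and let $\Sigma_X$ and $\Sigma_Y$ be the empirical means of $\chi\otimes\chi$. Then $\|\Sigma_X-\Sigma_Y\|_{\rm HS}=\MMD(X,Y)$. If $\Pi$ projects onto the orthogonal complement of the vectors $\chi(y_i)$, the left side of \eqref{eq:nys} is $\|\Pi\Sigma_X\Pi\|_{\rm HS}$. Since $\Pi\Sigma_Y\Pi=0$, the inequality follows.

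By the Hoffman--Wielandt inequality, the ordered eigenvalues of $K_{X,X}/n$ and $K_{Y,Y}/m$, padded with zeros, are also within $\MMD(X,Y)$ in Euclidean norm. Theorem~\ref{thm:conv} therefore bounds both the Nystr\"om error and the error of the spectrum computed from the landmarks alone.

\section{Root-MMD FedDL with Differential Privacy}
Two datasets are neighbors if they differ in one record. A mechanism is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, its output laws have R\'enyi divergence $D_\alpha\le\alpha\rho$. Such a mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ \citep[Proposition~1.3]{bs}.

The guarantees below protect against an observer of $Y^S$, where $S$ is chosen independently of the data. They extend to anything computed from $Y^S$, such as its t-SNE or UMAP plot. They do not cover the training messages, or an upload of distances from individual records to the landmarks. Our unit of privacy cost is
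\[
\rho_0=\frac{2\lambda m^2}{n^2}.
\]
This is the cost of one Gaussian mechanism of variance $1/\lambda$ applied to $\theta=m\mu_X$, whose sensitivity is at most $2m/n$.

\subsection{Privacy after a given number of rounds}
\begin{thm}[Privacy in terms of negative curvature]\label{thm:round}
Let $R\ge1$ and $\lambda>0$ be arbitrary, and let $\eta\le1/(2M^2)$. For every $S\ge1$, the output $Y^S$ is $\rho_S$-zCDP with
\[
\rho_S=2\rho_0\big(L\eta S+\ln(S+1)\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:round}. It does not need \eqref{eq:cond}, and the bound has no exponential constant. For comparison, the gradient has sensitivity at most $\sqrt mL_1\lambda\cdot2m/n$, so composition gives $\frac12\rho_0(\lambda mL_1^2)\eta S$. Theorem~\ref{thm:round} replaces the positive curvature $\lambda mL_1^2$ by the bound $L$ on the negative curvature, which does not grow with $m$.

\subsection{Privacy for any number of rounds}
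\begin{thm}[Round-independent privacy]\label{thm:dp}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item[(a)] A sample from $\Gamma_{m\mu_X}$ is $\rho_0$-zCDP.
\item[(b)] Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Choose $\eta$ and $S_0$ by \eqref{eq:step} with $\zeta=\delta/8$, and put $\Lambda=2(L\eta S_0+\ln(S_0+1))$. Then $\Lambda=O(\log(md/\delta))$, with a constant depending only on $R$ and $L_2$. If
\begin{equation}\label{eq:budget}
m\le\frac{n\varepsilon}{4\sqrt{\lambda\Lambda\ln(2/\delta)}},
\end{equation}
then, for every $S\ge1$, the output $Y^S$ is $(\varepsilon,\delta)$-differentially private.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dp}. The usual analysis of the exponential mechanism \citep{mt} shows that $\Gamma_{m\mu_X}$ is $(4Rm/n,0)$-private, which gives a zCDP cost of order $R^2m^2/n^2$. Part (a) replaces $R^2$ by $\lambda$. Part (b) applies to the actual iterates, both before and after they have mixed.

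\subsection{Accuracy under privacy}
\begin{cor}[Near-optimal private error]\label{cor:opt}
Take the Gaussian kernel, and fix $d,\gamma,R,\lambda$ satisfying \eqref{eq:cond}. There is $c>0$ with the following property. Let $0<\varepsilon\le1$ and $\delta=n^{-2}$, suppose that $m=\lfloor cn\varepsilon/\ln n\rfloor\ge2$, and use the step size of Theorem~\ref{thm:dp}(b). Then $Y^S$ is $(\varepsilon,\delta)$-differentially private for every $S$, and $S_0$ is polynomial in $n$. If the data are independent samples from $q_g$ with $\|g\|\le R/2$, then
\[
\E\MMD(X,Y^S)=O\Big(\frac{\log^{d+2}n}{n\varepsilon}\Big)\qquad\text{for every }S\ge S_0 .
\]
On the same data, every $(\varepsilon,\delta)$-differentially private estimate of $\mu_X$ has expected error $\Omega(1/n)$.
\end{cor}

\section{Conclusion}
With a smoothed unsquared MMD and weight decay, gradient-perturbed FedDL reaches its Gibbs law in polynomial time for a fixed force bound, and its last iterate stays private however long it runs. On kernel exponential families of bounded radius, its landmarks beat the Monte Carlo rate. The main limitation is the factor $e^{O(R\log R)}$. Arbitrary data are covered by Theorem~\ref{thm:conv}(a), but that bound needs a large $R$ to give high accuracy. We make no claim about the original squared loss or about several local steps per round.

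\appendix

\section{Proof of Theorem~\ref{thm:lsi}}\label{app:lsi}
We use four standard facts; see \citet{bgl} and, for the last, \citet{cfm}. Let $Q\propto e^{-W}$ be a probability measure on a Euclidean space with $W\in C^2$, and let $\cL=\Delta-\nabla W\cdot\nabla$.
\begin{itemize}
\item \emph{Bakry--\'Emery.} If $\nabla^2W\succeq aI$ with $a>0$, then $\Ent_Qf\le\frac1{2a}\E_Q(|\nabla f|^2/f)$.
\item \emph{Holley--Stroock.} If $Q$ has log-density of oscillation at most $B$ relative to a Gaussian of covariance at most $I$, then $\Var_Qf\le e^B\,\E_Q|\nabla f|^2$.
\item \emph{Bochner.} For $\psi\in C_c^\infty$, we have $\E_Q(\cL\psi)^2=\E_Q\big[\|\nabla^2\psi\|_F^2+\langle\nabla\psi,\nabla^2W\nabla\psi\rangle\big]$.
\item \emph{Duality.} The set $\cL C_c^\infty$ is dense among the mean-zero functions in $L^2(Q)$. Hence, if $f\in C^1\cap L^2(Q)$ satisfies $(\E_Q\langle\nabla f,\nabla\psi\rangle)^2\le A\,\E_Q(\cL\psi)^2$ for all $\psi\in C_c^\infty$, then $\Var_Qf\le A$.
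\end{itemize}

Fix $\theta$. For $t\ge0$ and $z\in\R^{md}$, let $Q_{t,z}\propto e^{-W}$ with
\[
W(Y)=U_\theta(Y)+\tfrac t2|Y|^2-\langle z,Y\rangle .
\]
Thus $Q_{0,0}=\Gamma_\theta$. Write $\cL=\sum_i\cL_i$, where $\cL_i=\Delta_i-\nabla_iW\cdot\nabla_i$ acts on $y_i$. Since $\ell$ is $R$-Lipschitz and $\|\phi\|\le1$, the conditional law of $y_i$ given the other landmarks has log-density of oscillation at most $2R$ relative to
\begin{equation}\label{eq:ref}
\mathcal N\big(z_i/(1+t),\,I_d/(1+t)\big).
\end{equation}

\begin{lem}\label{lem:bochner}
For $\psi\in C_c^\infty(\R^{md})$, put $b_i=D\phi(y_i)\nabla_i\psi$, $b=\sum_ib_i$ and $H=\nabla^2\ell(\Phi(Y)-\theta)$. Under every $Q_{t,z}$,
\[
\E(\cL\psi)^2\ge\frac12\sum_i\E(\cL_i\psi)^2+\E\langle b,Hb\rangle .
\]
\end{lem}
\begin{proof}
Expand Bochner's formula into blocks indexed by $(i,j)$. By the same formula for the conditional law of $y_i$, the block $(i,i)$ contributes $\E(\cL_i\psi)^2$. For $i\ne j$, we have $\langle\nabla_i\psi,\nabla^2_{ij}W\,\nabla_j\psi\rangle=\langle b_i,Hb_j\rangle$. Dropping the nonnegative terms $\|\nabla^2_{ij}\psi\|_F^2$ with $i\ne j$ gives
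\[
\E(\cL\psi)^2\ge\sum_i\E(\cL_i\psi)^2+\E\langle b,Hb\rangle-\sum_i\E\langle b_i,Hb_i\rangle .
\]
The last sum is at most $\lambda L_1^2\sum_i\E|\nabla_i\psi|^2$. Let $\E_i$ denote conditional expectation given the landmarks other than $y_i$. Integration by parts, Cauchy--Schwarz and Holley--Stroock give
\[
\E|\nabla_i\psi|^2=-\E[(\psi-\E_i\psi)\cL_i\psi]\le\big(e^{2R}\,\E|\nabla_i\psi|^2\big)^{1/2}\big(\E(\cL_i\psi)^2\big)^{1/2}.
\]
Thus $\E|\nabla_i\psi|^2\le e^{2R}\E(\cL_i\psi)^2$, and \eqref{eq:cond} completes the proof.
\end{proof}

\begin{lem}\label{lem:cov}
For all $t\ge0$ and $z$, we have $\Cov(Q_{t,z})\preceq\frac{20R}{1+t}I$.
\end{lem}
\begin{proof}
Fix $u=(u_1,\dots,u_m)$, and put $f_i=\langle u_i,y_i-z_i/(1+t)\rangle$ and $f=\sum_if_i$. If $u_i\ne0$, the variable $\xi=\sqrt{1+t}\,f_i/|u_i|$ is standard normal under \eqref{eq:ref}. The conditional density relative to \eqref{eq:ref} is at most $e^{2R}$, so
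\[
\exp(\E\xi^2/4)\le\E e^{\xi^2/4}\le\sqrt2\,e^{2R}.
\]
Hence $\E\xi^2\le8R+2\le10R$, and $\E f_i^2\le10R|u_i|^2/(1+t)$. Integrating by parts in each landmark and using Lemma~\ref{lem:bochner}, we obtain
\[
\big(\E\langle\nabla f,\nabla\psi\rangle\big)^2=\Big(\sum_i\E f_i\cL_i\psi\Big)^2
\le\sum_i\E f_i^2\cdot\sum_i\E(\cL_i\psi)^2\le\frac{20R|u|^2}{1+t}\,\E(\cL\psi)^2 .
\]
Duality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
(a) Let $C_t$ be the least constant such that $\Ent f\le\frac{C_t}2\E(|\nabla f|^2/f)$ holds under $Q_{t,z}$ for all $z$. By approximation, it suffices to consider smooth $f$ that are bounded above and away from zero and have bounded gradient. By \eqref{eq:hess} and Bakry--\'Emery, $C_t\le1$ when $t\ge L$.

Fix $t$ and $z$, and set $a=20R/(1+t)$ and $s=1/(2a)$. We show that $C_t\le2C_{t+s}$. Draw $Y\sim Q_{t,z}$ and let $w=sY+\sqrt s\,E$, where $E$ is an independent standard Gaussian. The law of $Y$ given $w$ is $Q^w=Q_{t+s,z+w}$. With $\bar f(w)=\E_{Q^w}f$, entropy decomposes as
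\begin{equation}\label{eq:chain}
\Ent_{Q_{t,z}}f=\E_w\Ent_{Q^w}f+\Ent_w\bar f .
\end{equation}
The negative log-density of $w$ has Hessian $s^{-1}I-\Cov(Q^w)\succeq aI$, by Lemma~\ref{lem:cov}. Hence
\begin{equation}\label{eq:outer}
\Ent_w\bar f\le\frac1{2a}\E_w\frac{|\nabla\bar f|^2}{\bar f}.
\end{equation}
We have $\nabla\bar f=\bar f\,v$, where $v$ is the mean of the probability measure $fQ^w/\bar f$ minus the mean of $Q^w$. By Lemma~\ref{lem:cov}, the log-Laplace transform of $Q^w$ has Hessian at most $aI$ everywhere. The variational formula for relative entropy therefore gives, for all $u$,
\[
\langle u,v\rangle\le\frac{\Ent_{Q^w}f}{\bar f}+\frac a2|u|^2 .
\]
Taking $u=v/a$ yields $|\nabla\bar f|^2/\bar f\le2a\Ent_{Q^w}f$. With \eqref{eq:chain} and \eqref{eq:outer}, this gives $\Ent_{Q_{t,z}}f\le2\E_w\Ent_{Q^w}f$. Thus $C_t\le2C_{t+s}$.

Each such step multiplies $1+t$ by $1+1/(40R)$, whose logarithm is at least $1/(41R)$. Starting from $t=0$, we reach $t\ge L$ in at most $1+41R\ln(1+L)$ steps. Therefore $C_0\le2(1+L)^{41R\ln2}\le C$.

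(b) Fix $u\in\cH$ and let $f=\langle\nabla\ell(\Phi(Y)-\theta),u\rangle$. Then $\langle\nabla f,\nabla\psi\rangle=\langle u,Hb\rangle$. Since $H\succeq0$, Cauchy--Schwarz and Lemma~\ref{lem:bochner} give, under $\Gamma_\theta$,
\[
\big(\E\langle\nabla f,\nabla\psi\rangle\big)^2\le\E\langle u,Hu\rangle\,\E\langle b,Hb\rangle\le\E\langle u,Hu\rangle\,\E(\cL\psi)^2 .
\]
By duality, $\Var f\le\E\langle u,Hu\rangle$. Differentiation under the integral, justified by \eqref{eq:props}, now gives
\[
\frac{d^2}{ds^2}\ln Z(\theta+su)\Big|_{s=0}=\Var f-\E\langle u,Hu\rangle\le0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:rates}}\label{app:conv}
We use Theorem~1 of \citet{vw}. Suppose that $\Gamma\propto e^{-U}$ on $\R^N$ satisfies the inequality of Theorem~\ref{thm:lsi}(a), that $\|\nabla^2U\|_{\rm op}\le M$, and that $\eta\le1/(4CM^2)$. Then the laws $\nu_s$ of the iteration $Y^s=Y^{s-1}-\eta\nabla U(Y^{s-1})+\sqrt{2\eta}\,E^s$ satisfy
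\begin{equation}\label{eq:vw}
\KL(\nu_s\|\Gamma)\le e^{-\eta s/C}\KL(\nu_0\|\Gamma)+8\eta NM^2C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\theta=m\mu_X$. Since $\|\Phi-\theta\|\le2m$, the function $\ell(\Phi-\theta)$ has oscillation at most $2Rm$. Thus $\KL(\pi^{\otimes m}\|\Gamma_\theta)\le2Rm$. Apply \eqref{eq:vw} with $N=md$. By \eqref{eq:step}, each term is at most $\zeta^2$ when $S\ge S_0$. The law $\nu$ of $Y^S$ therefore satisfies $\KL(\nu\|\Gamma_\theta)\le2\zeta^2\le2$.

(a) Every law $\sigma$ on $\R^{md}$ satisfies
\[
\KL(\sigma\|\Gamma_\theta)=\KL(\sigma\|\pi^{\otimes m})+\E_\sigma\ell(\Phi-\theta)+\ln Z(\theta).
\]
Apply this identity to $\sigma=\nu$ and to $\sigma=q^{\otimes m}$. Nonnegativity of relative entropy gives
\[
R\,\E_\nu\|\Phi-\theta\|\le2-\ln Z(\theta)\le2+m\KL(q\|\pi)+R\,\E_{q^{\otimes m}}\|\Phi-\theta\|+R^2/\lambda .
\]
The last expectation is at most $m\MMD(X,q)+\sqrt m$. Divide by $Rm$ and use $R\ge1$.

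For (b) and (c), fix $g$ with $\|g\|\le R/2$ and put $G(v)=\ell(v)+\langle g,v\rangle$. This function is $(3R/2)$-Lipschitz, and
\begin{equation}\label{eq:G}
\tfrac R2\|v\|\le G(v)\le\tfrac{3R}2\|v\|+R^2/\lambda .
\end{equation}
For every $\theta\in\cH$, define
\[
V(\theta)=-\ln\E_{q_g^{\otimes m}}e^{-G(\Phi-\theta)}=-\ln Z(\theta)-\langle g,\theta\rangle+m\ln\E_\pi e^{\langle g,\phi\rangle}.
\]
The function $V$ is $(3R/2)$-Lipschitz, and it is convex by Theorem~\ref{thm:lsi}(b). The density of $\Gamma_\theta$ relative to $q_g^{\otimes m}$ is $e^{V(\theta)-G(\Phi-\theta)}$. Hence $\KL(\nu\|\Gamma_\theta)\ge\E_\nu G(\Phi-\theta)-V(\theta)$, and \eqref{eq:G} gives
\begin{equation}\label{eq:reduce}
\E_\nu\MMD(X,Y)\le\frac2{Rm}\big(2+V(m\mu_X)\big).
\end{equation}

We next bound $V$ at a random point. Let $\Phi'=\Phi(Y')$ with $Y'\sim q_g^{\otimes m}$, and let $\Pi$ attain $\tau_r$. The vector $\Pi\Phi'$ lies in a ball of radius $m$ and dimension at most $r$. Partition this ball into at most $(1+2m)^r$ measurable cells of diameter at most $2$. Let $p(\Phi')$ be the probability of the cell containing $\Pi\Phi'$. Given $\Phi'$, draw $\Phi''$ from the law of $\Phi'$ conditioned on that cell. Then $\Phi''$ has the same marginal law as $\Phi'$. Restricting the expectation that defines $V$ to the cell and applying Jensen's inequality gives
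\[
V(\Phi')\le-\ln p(\Phi')+\E\big[G(\Phi''-\Phi')\mid\Phi'\big].
\]
The mean of the first term is the entropy of the partition, which is at most $r\ln(1+2m)$. Since $dq_g/d\pi\le e^R$, independence of the landmarks in $Y'$ gives
\[
\E\|(I-\Pi)(\Phi'-\E\Phi')\|\le\sqrt{me^R\tau_r}.
\]
The same bound holds for $\Phi''$, so $\E\|\Phi''-\Phi'\|\le2+2\sqrt{me^R\tau_r}$. By \eqref{eq:G},
\begin{equation}\label{eq:EV}
\E V(\Phi')\le r\ln(1+2m)+R^2/\lambda+3R+3R\sqrt{me^R\tau_r}.
\end{equation}
As $R\ge1$ and $r$ is arbitrary, this implies $\frac2{Rm}(2+\E V(\Phi'))\le\mathcal E_m$.

(b) The Lipschitz bound and convexity give
\[
V(m\mu_X)\le V(\E\Phi')+\tfrac{3R}2m\MMD(X,q_g)\le\E V(\Phi')+\tfrac{3R}2m\MMD(X,q_g).
\]
Substitute this in \eqref{eq:reduce}.

(c) The vector $m\mu_X$ is the average of $\sum_{a\in A}\phi(x_a)$ over all $m$-element subsets $A$ of $\{1,\dots,n\}$. Each of these sums has the law of $\Phi'$. Convexity gives $\E V(m\mu_X)\le\E V(\Phi')$, and we conclude by averaging \eqref{eq:reduce} over the data.
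\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Take $r=\lceil m^{1/4}\rceil$ and use $\tau_r\to0$.

(b) Choose a cube of side $O(\sqrt{\log m})$ whose complement has $\pi$-measure at most $1/m$. Cover it by cubes of side $h=m^{-1/(2j+2d)}$. Project onto the span of the partial derivatives of $\phi$ of order less than $j$ at their centers. This span has dimension $r=O(h^{-d}\log^{d/2}m)$, and Taylor's theorem gives $\tau_r=O(h^{2j}+1/m)$. Both $h^{-d}/m$ and $h^j/\sqrt m$ equal $m^{-1+d/(2j+2d)}$.

(c) Under $\pi$, the Gaussian kernel has eigenvalues $(1-\omega)^d\omega^{i_1+\dots+i_d}$ with $i_1,\dots,i_d\ge0$, where $\omega\in(0,1)$ depends only on $\gamma$ \citep[Section~4.3.1]{rw}. Keeping those whose indices are all below $J$ gives $\tau_{J^d}\le d\omega^J$. This is at most $1/m$ for some $J=O(\log m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
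Let $\theta$ and $\theta'$ correspond to neighboring datasets, so that $\Delta:=\|\theta-\theta'\|\le2m/n$. Write $T_\theta(Y)=Y-\eta\nabla U_\theta(Y)$.

\begin{lem}\label{lem:modulus}
If $\eta\le1/(2M^2)$, then for all $Y$ and $Y'$,
\begin{equation}\label{eq:modulus}
|T_\theta(Y)-T_{\theta'}(Y')|^2\le(1+2\eta L)|Y-Y'|^2+\eta\lambda\Delta^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $u=Y-Y'$, $h=\nabla\ell(\Phi(Y)-\theta)$, $h'=\nabla\ell(\Phi(Y')-\theta')$ and $\beta=\|h-h'\|$. The difference of the gradients is
\[
A=u+D\Phi(Y)^*h-D\Phi(Y')^*h'.
\]
By Taylor's theorem in each landmark, both $D\Phi(Y)u$ and $D\Phi(Y')u$ are within $L_2|u|^2/2$ of $\Phi(Y)-\Phi(Y')$. Since $\|h\|,\|h'\|\le R$,
\[
\langle A,u\rangle\ge(1-L)|u|^2+\langle h-h',\Phi(Y)-\Phi(Y')\rangle .
\]
The gradient of a convex $\lambda$-smooth function is cocoercive, that is,
\[
\big\langle h-h',(\Phi(Y)-\theta)-(\Phi(Y')-\theta')\big\rangle\ge\beta^2/\lambda .
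\]
Hence $\langle A,u\rangle\ge(1-L)|u|^2+\beta^2/\lambda-\beta\Delta$. Writing
$A=u+D\Phi(Y)^*(h-h')+(D\Phi(Y)-D\Phi(Y'))^*h'$ also gives $|A|\le(1+L)|u|+\sqrt mL_1\beta$. Therefore
\[
|u-\eta A|^2\le\big(1+2\eta(L-1)+2\eta^2(1+L)^2\big)|u|^2+2\eta\beta\Delta-2\eta\beta^2/\lambda+2\eta^2mL_1^2\beta^2 .
\]
The step size satisfies $\eta(1+L)^2\le1$ and $2\eta\lambda mL_1^2\le1$. The right side is thus at most $(1+2\eta L)|u|^2+\eta(2\beta\Delta-\beta^2/\lambda)$. Finally, $2\beta\Delta-\beta^2/\lambda\le\lambda\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For $1\le s\le S$, put
\[
\kappa_s=\max\Big\{2\eta L,\ \frac2{S-s+2}\Big\}.
\]
Then $0<\kappa_s\le1$, $\kappa_S=1$, and $1/\kappa_{s+1}\ge1/\kappa_s-1/2$. Let $\widehat Y^s$ be the run on $\theta'$, started at $Y^0$ and driven by $E^1,\dots,E^S$. Define an auxiliary sequence by $\widetilde Y^0=Y^0$ and
\[
v_s=T_{\theta'}(\widehat Y^{s-1})-T_\theta(\widetilde Y^{s-1}),\qquad
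\widetilde Y^s=T_\theta(\widetilde Y^{s-1})+\kappa_sv_s+\sqrt{2\eta}\,E^s .
\]
Then $\widehat Y^s-\widetilde Y^s=(1-\kappa_s)v_s$. In particular, $\widetilde Y^S=\widehat Y^S$.

Let $B=\eta\lambda\Delta^2$. We claim that $|v_s|^2\le2B/\kappa_s$ for every realization of the noise. Lemma~\ref{lem:modulus} gives $|v_1|^2\le B$. Using the lemma again, together with $2\eta L\le\kappa_s$ and $(1+\kappa_s)(1-\kappa_s)^2\le1-\kappa_s$, we obtain by induction
\[
|v_{s+1}|^2\le(1-\kappa_s)\frac{2B}{\kappa_s}+B=2B\Big(\frac1{\kappa_s}-\frac12\Big)\le\frac{2B}{\kappa_{s+1}}.
\]

The auxiliary sequence is the run on $\theta$ driven by $\widetilde E^s=E^s+\kappa_sv_s/\sqrt{2\eta}$. The shift at step $s$ has squared norm at most $\kappa_s\lambda\Delta^2$. It is a function of $Y^0,\widetilde E^1,\dots,\widetilde E^{s-1}$, because the original noises can be recovered from these recursively. Now $D_\alpha(\mathcal N(a,I)\|\mathcal N(0,I))=\alpha|a|^2/2$. Adaptive composition and data processing therefore give
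\[
D_\alpha\big(\operatorname{Law}(\widehat Y^S)\,\|\,\operatorname{Law}(Y^S)\big)\le\frac{\alpha\lambda\Delta^2}2\sum_{s=1}^S\kappa_s\le\alpha\rho_0\big(2L\eta S+2\ln(S+1)\big),
\]
where $Y^S$ is the output of the ordinary run on $\theta$. The ordered pair of neighbors was arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:dp} and Corollary~\ref{cor:opt}}\label{app:dp}
\begin{proof}[Proof of Theorem~\ref{thm:dp}]
(a) Take $\theta$, $\theta'$ and $\Delta$ as in Appendix~\ref{app:round}, and fix $\alpha>1$. Put $\theta''=\theta'+\alpha(\theta-\theta')$, so that $\theta=\frac1\alpha\theta''+(1-\frac1\alpha)\theta'$. Write $\ell_\theta=\ell(\Phi-\theta)$. Convexity of $\frac\lambda2\|\cdot\|^2-\ell$ gives
\[
\ell_{\theta''}+(\alpha-1)\ell_{\theta'}\le\alpha\ell_\theta+\tfrac12\alpha(\alpha-1)\lambda\Delta^2 .
\]
Consequently,
\[
e^{(\alpha-1)D_\alpha(\Gamma_\theta\|\Gamma_{\theta'})}
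=\frac{Z(\theta')^{\alpha-1}}{Z(\theta)^\alpha}\,\E_{\pi^{\otimes m}}e^{-\alpha\ell_\theta+(\alpha-1)\ell_{\theta'}}
\le\frac{Z(\theta')^{\alpha-1}Z(\theta'')}{Z(\theta)^\alpha}\,e^{\alpha(\alpha-1)\lambda\Delta^2/2}.
\]
The last fraction is at most $1$ by Theorem~\ref{thm:lsi}(b). Hence $D_\alpha(\Gamma_\theta\|\Gamma_{\theta'})\le\alpha\lambda\Delta^2/2\le\alpha\rho_0$.

(b) Condition \eqref{eq:cond} gives $M\le1+L+m$. By \eqref{eq:step}, both $\eta S_0$ and $\ln(S_0+1)$ are $O(\log(md/\delta))$, with constants depending only on $R$ and $L_2$. This proves the bound on $\Lambda$. Note also that $\Lambda\ge1$.

Condition \eqref{eq:budget} says that $\rho:=\Lambda\rho_0\le\varepsilon^2/(8\ln(2/\delta))$. Thus $\rho+2\sqrt{\rho\ln(2/\delta)}\le\varepsilon$, and every $\rho$-zCDP mechanism is $(\varepsilon,\delta/2)$-private.

If $S\le S_0$, Theorem~\ref{thm:round} applies and gives $\rho_S\le\rho$.

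If $S>S_0$, Theorem~\ref{thm:conv} and Pinsker's inequality show that, for every dataset, the law of $Y^S$ is within $\zeta$ of its Gibbs law in total variation. The Gibbs law is $(\varepsilon,\delta/2)$-private by (a). Hence $Y^S$ is $(\varepsilon,\delta/2+(1+e^\varepsilon)\zeta)$-private, and $(1+e^\varepsilon)\zeta\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For small $c$, we have $m\le n$, so both $\Lambda$ and $\ln(2/\delta)$ are $O(\log n)$. After decreasing $c$ if necessary, \eqref{eq:budget} holds. Privacy follows from Theorem~\ref{thm:dp}(b), the bound on $S_0$ from \eqref{eq:step}, and the error bound from Corollary~\ref{cor:rates}(c).

For the lower bound, obtain $X'$ from $X$ by replacing $x_1$ with an independent sample $x_1'$. Given $X$ and $X'$, let $p$ and $p'$ be the two laws of a private estimate $\widehat\mu$, and let $A$ be the set where $p$ has the larger density. Their overlap is
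\[
p'(A)+p(A^c)\ge e^{-\varepsilon}(p(A)-\delta)+p(A^c)\ge e^{-\varepsilon}(1-\delta).
\]
Integrating the triangle inequality against the minimum of the two densities gives
\[
\E_p\|\widehat\mu-\mu_X\|+\E_{p'}\|\widehat\mu-\mu_{X'}\|\ge\frac{e^{-\varepsilon}(1-\delta)}n\|\phi(x_1)-\phi(x_1')\|.
\]
Since $X$ and $X'$ have the same law, the expected error is at least $e^{-\varepsilon}(1-\delta)\,\E\|\phi(x_1)-\phi(x_1')\|/(2n)$. The last expectation is bounded below by a positive constant, because $dq_g/d\pi\ge e^{-R}$ and the Gaussian feature map is injective.
\end{proof}

\end{document}
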